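# Image and Sinogram Regularizers in Dual-Domain CT Overlap Only in Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-domain variational models for CT, such as the one minimized by the Learned Alternating Minimization Algorithm (LAMA), regularize both the image and the sinogram. We ask how much of an image regularizer can be expressed by a sinogram regularizer whose receptive fields span an angle $\varphi$. We answer this for a band-limited projector at high resolution, allowing arbitrary nonlinearities with polynomially large Lipschitz constants. The image regularizers that can be reproduced are exactly the polynomials of degree at most $\max\{2,\lfloor\pi/(\pi-\varphi)\rfloor\}$, so only quadratics transfer below $120^\circ$. As $\varphi\to0$, the best sinogram approximation of any image regularizer has exactly the error of its best quadratic approximation. On slightly noisy images, this lower bound persists when the sinogram is a free variable of a nonconvex minimization, as in LAMA, under a sampling condition that is sharp up to a logarithm.

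## 1 Introduction

Variational methods for sparse-view Computed Tomography (CT) compensate for missing data with a regularizer. The usual choices, such as total variation (TV) [1], sum a penalty over small patches of the image. One can also penalize small windows of the sinogram, and handcrafted models that use both domains have been developed for emission tomography [2] and limited-angle tomography [3].

Deep learning allows both penalties to be learned. Building on the learnable descent algorithm [4], Ding et al. [5] introduced LAMA, whose objective contains one convolutional regularizer in each domain. They attribute its accuracy in part to the complementary information in the two domains. The theory of this model [5,6,7] concerns the convergence of the algorithm and does not examine that premise.

The premise is not obvious. By the projection-slice theorem [8], every translation-invariant quadratic image regularizer is an integral of functions of single views. Moreover, the views in an arbitrarily narrow range of angles determine the whole image. A sufficiently expressive sinogram network might therefore make the image network redundant.

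The closest work we know is that of Burger et al. [2], who observe that TV on the sinogram and TV on the image are not equivalent. They compare two fixed penalties, whereas learning requires a comparison with all possible ones. A second precedent is that typical projections of high-dimensional data [9] and outputs of narrow-band filters [10] are nearly Gaussian. Texture pairs with similar filter responses are also used in vision research [11]. This suggests that sinogram windows see only second-order statistics, but it does not settle our question. In an $N\times N$ image, pixel skewness survives in line integrals at order $N^{-1/2}$, and large weights can amplify it.

The present work determines the overlap of the two classes of regularizers. We find the exact overlap for every angular aperture, and the exact approximation error for narrow apertures. We then determine when LAMA's sinogram variable can overcome this error. The proofs borrow finite differences from the Darmois–Skitovich theorem [12], moment-matching duality from functional estimation [13], the Rudin–Shapiro polynomials [14], and the rectangle argument of communication complexity [15].

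## 2 Dual-Domain Variational Model

The model of [5] is
$$
\min_{x,z}\ \tfrac12\|Ax-z\|^2+\tfrac\lambda2\|P_0z-s\|^2+R(x)+Q(z),\tag{1}
$$
where $x$ is the image, $z$ is the full sinogram, and $P_0$ selects the measured views $s$. Each of $R$ and $Q$ is the $l_{2,1}$ norm of the output of a convolutional neural network (CNN), and hence a sum of functions of receptive fields.

Let $[N]=\{1,\dots,N\}$, and let $\mathcal K_N=[0,1]^{[N]^2}$ be the set of images with normalized attenuation values. Put $\hat x(\xi)=\sum_px_pe^{-i\xi\cdot p}$ and $\Omega=[-\pi,\pi]^2$. A ray has a unit normal $\theta$ and an offset $t$. The *direction* of a nonzero vector is its angle modulo $\pi$, and the direction of a ray is that of $\theta$. We use the Radon transform of the sinc interpolant of $x$:
$$
(Ax)(\theta,t)=\frac1{2\pi}\int_{\sigma\theta\in\Omega}\hat x(\sigma\theta)e^{i\sigma t}\,d\sigma
=\sum_px_p\frac{\sin (b_\theta(t-p\cdot\theta))}{\pi(t-p\cdot\theta)},\qquad b_\theta=\frac{\pi}{\|\theta\|_\infty}.\tag{2}
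$$

**Definition 1** (Image regularizer). A *density* is a continuous function $r:\mathbb R^{w\times w}\to\mathbb R$ for some $w$. It defines
$$
R^r_N(x)=N^{-2}\sum_p r\big(x|_{p+[w]^2}\big),
$$
summed over the patches inside $[N]^2$. We omit the superscript when $r$ is understood.

**Definition 2** (Sinogram regularizer). A *sinogram regularizer of aperture $\varphi$* is a sequence of functions
$$
Q_N(z)=\sum_Wq_W(z|_W),\qquad z\in\mathbb R^{\Gamma_N}.
$$
Here $\Gamma_N$ is any set of $N^{O(1)}$ rays, the directions in each window $W\subset\Gamma_N$ lie in a closed arc of length $\varphi$, and $Q_N$ is $N^{O(1)}$-Lipschitz.

Up to normalization and boundary terms, these definitions cover the regularizers in (1). The sinogram network may have polynomially large width and weights at bounded depth, and it may be retrained for each $N$. In parallel-beam or fan-beam geometry with $\Theta(N)$ views and detectors, a receptive field of $a$ views and $b$ detectors has aperture $O((a+b)/N)$.

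Some stability assumption is necessary. Since $\hat x$ is analytic, every arc contains the directions of $N^2$ rays whose matrix $A_0$ is invertible. Then $R_N\circ A_0^{-1}$ reproduces $R_N$ from one window.

We compare two approximation errors:
$$
E_\varphi(r)=\inf_{Q}\limsup_{N\to\infty}\max_{x\in\mathcal K_N}|R^r_N(x)-Q_N(Ax)|,
$$
$$
D(r)=\inf_{P}\limsup_{N\to\infty}\max_{x\in\mathcal K_N}|R^r_N(x)-R^P_N(x)|.
$$
Here $Q$ ranges over sinogram regularizers of aperture $\varphi$. The density $P$ ranges over polynomials of degree at most two, on patches of any size.

## 3 Complementarity Analysis

The first theorem identifies the regularizers that belong to both domains. The proofs of all four theorems appear in the Supplementary Materials.

**Theorem 1.** *Let $0<\varphi<\pi$ and*
$$
d(\varphi)=\max\Big\{2,\Big\lfloor\frac{\pi}{\pi-\varphi}\Big\rfloor\Big\}.
$$
*Then $E_\varphi(r)=0$ if and only if there is a polynomial density $P$ of degree at most $d(\varphi)$ with $\max_{\mathcal K_N}|R^r_N-R^P_N|\to0$.*

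Widening the windows therefore adds nothing to the overlap until $120^\circ$, where cubics appear. Quartics appear at $135^\circ$ and quintics at $144^\circ$.

A network could still approximate a regularizer well without reproducing it. The next theorem shows that, for narrow windows, general nonlinearities do no better than quadratics.

**Theorem 2.** *For every density $r$, we have $E_\varphi(r)\le D(r)$ for all $\varphi$, and*
$$
\lim_{\varphi\to0}E_\varphi(r)=D(r).
$$

The proof builds images with nearly prescribed patch statistics as sums of waves, no two of which are visible in the same window. A martingale construction keeps all pixel values in $[0,1]$. On these images, a sinogram regularizer can only add up the scores of the individual waves.

## 4 The Role of the Sinogram Variable

In (1), $z$ need not equal $Ax$. Minimizing over $z$ lets overlapping windows pass information around the whole range of angles, so Theorem 2 does not apply to the resulting function of $x$.

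**Definition 3** (Latent sinogram regularizer). A *latent sinogram regularizer of aperture $\varphi_N$* is a sequence
$$
S_N(x)=\min_{\|z\|_\infty\le N^C}\Psi_N(z,Ax),\qquad \Psi_N(z,z')=\sum_W\psi_W(z|_W,z'|_W).
$$
The rays and windows are as in Definition 2, $C$ is a constant, and $\Psi_N$ is $N^{O(1)}$-Lipschitz on $\{\|z\|_\infty\le N^C,\ \|z'\|_\infty\le N^3\}$.

This includes
$$
S_N(x)=\min_z\ \tfrac{c_N}2\|Ax-z\|^2+Q_N(z)\tag{3}
$$
whenever $c_N>0$ and $1/c_N$ are polynomially bounded, since the bound on $z$ is then inactive for large $C$. The data term of (1) is a sum over single rays and can be included as well. No convexity is assumed.

Write $\|x\|_N=\|x\|/N$ for the root-mean-square norm. Let $\mathcal K_N^\eta$ be the set of images within distance $\eta$ of $\mathcal K_N$ in this norm.

**Theorem 3.** *Let $r$ be Lipschitz, and let $S_N$ be a latent sinogram regularizer of aperture $\varphi_N\to0$. Suppose that the maximum number of rays with directions in a closed arc of length $\varphi_N$ is $o(N^2/\log N)$. Then, for every $\eta>0$,*
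$$
\liminf_{N\to\infty}\ \max_{x\in\mathcal K_N^\eta}|R_N(x)-S_N(x)|\ge D(r).
$$

In the geometries of Section 2, such an arc contains $O((a+b)N)$ rays. Theorem 3 thus covers all receptive fields with $a+b=o(N/\log N)$. Its sampling condition is sharp up to the logarithm.

**Theorem 4.** *Let $r$ be Lipschitz and $1/N\le\varphi_N<\pi$. There is a regularizer (3) of aperture $\varphi_N$, with at most $3N^2$ rays in each arc of length $\varphi_N$, such that $\max_{\mathcal K_N^1}|R_N-S_N|\to0$. If $r$ is convex, then $Q_N$ can be taken convex.*

The construction uses redundant rays to store a copy of the image in every window. It is not meant as a practical method.

## 5 Examples and Consequences

### 5.1 Total Variation

For isotropic TV, the density is the length $g\in[0,\sqrt2]$ of the forward-difference gradient. We have
$$
\big|g-g^2/\sqrt2-\sqrt2/8\big|\le\sqrt2/8.
$$
On the checkerboards $x_p=\frac12(1+\alpha(-1)^{p_1+p_2})$ with $|\alpha|\le1$, we have $g=\sqrt2|\alpha|$. The best quadratic approximation of $|\alpha|$ on $[-1,1]$ has error $1/8$, so $D(\mathrm{TV})=\sqrt2/8$.

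Hence a sinogram CNN of vanishing aperture asymptotically misses TV by at least one eighth of its range. No such network imitates TV better than the Tikhonov penalty $g^2/\sqrt2+\sqrt2/8$. Since $|\alpha|$ is not a polynomial, Theorem 1 also gives $E_\varphi(\mathrm{TV})>0$ for every $\varphi<\pi$.

### 5.2 Identifiability of the Two Branches

Suppose that two dual-domain regularizers $R_N+Q_N\circ A$ and $R'_N+Q'_N\circ A$ have apertures less than $120^\circ$ and agree on $\mathcal K_N$ up to $o(1)$. Applying Theorem 1 to $r-r'$ shows that $R_N-R'_N$ is quadratic up to $o(1)$. Conversely, within the classes of Section 2, any quadratic can be moved from one branch to the other. The sum therefore determines its two parts exactly up to this exchange.

## 6 Conclusion

The image and sinogram regularizers of LAMA are complementary in a precise sense. Their classes share only quadratics, and narrow sinogram windows approximate an image regularizer no better than quadratics do. At the usual sampling rates, the sinogram variable does not remove this obstruction.

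The results are asymptotic and concern the values of regularizers rather than reconstruction error on a dataset. They are proved for the projector (2). We have not proved them for the distance-driven projector used in the experiments of [5].

## Supplementary Materials

We first prove five lemmas. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $e_\xi(p)=e^{i\xi\cdot p}$ and $\Delta_uF(y)=F(y+u)-F(y)$. A frequency is *regular* if $0<\|\xi\|_\infty<\pi$. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$.

For a cutoff $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$, put
$$
\chi_N(p)=\chi(p/N),\qquad F_N(y)=Q_N(A(\chi_Ny)).
$$
If $\delta>E_\varphi(r)$, we can choose $Q$ of aperture $\varphi$, and $\chi$ equal to one on almost all of the square, so that for large $N$
$$
|F_N(y)-R_N(y)|\le\delta\quad\text{for all }y:\mathbb Z^2\to[0,1].\tag{4}
$$

**Lemma 1.** *(a) Fix $\rho,\beta>0$. Then $A(\chi_Ne_\xi)(\theta,t)$ is negligible, uniformly over $t$, over $\rho\le\|\xi\|_\infty\le\pi-\rho$, and over $\theta$ whose direction is at least $\beta$ from that of $\xi$.*

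*(b) Let $\Xi_1,\dots,\Xi_k$ be fixed finite sets of regular frequencies. Let $u_i$ be a real trigonometric polynomial with frequencies in $\pm\Xi_i$ and bounded coefficients. If no closed arc of length $\varphi$ contains a direction from every $\Xi_i$, then $\Delta_{u_1}\cdots\Delta_{u_k}F_N(y)\to0$.*

*(c) If directions from different $\Xi_i$ are more than $\varphi$ apart, then $\Delta_{u_1+\dots+u_k}F_N(y)-\sum_i\Delta_{u_i}F_N(y)\to0$.*

*Both limits are uniform in $y$ and in the coefficients.*

**Proof:** By Poisson summation, $\widehat{\chi_N}$ is negligible at any fixed distance from $2\pi\mathbb Z^2$. For $\sigma\theta\in\Omega$, the point $\sigma\theta-\xi$ is at least $\rho\sin\beta$ from the origin and at least $\rho$ from the other lattice points. This gives (a).

The hypothesis of (b) still holds after each direction is thickened by a small $\beta$. Set $A(\chi_Nu_i)$ to zero outside the thickened directions of $\Xi_i$. By (a) and the Lipschitz bound, this changes the mixed difference by $o(1)$. Each $q_W$ is now unaffected by at least one increment, so its mixed difference vanishes.

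For (c), apply (b) to the pairs $(u_1+\dots+u_{i-1},u_i)$ and sum over $i$. ∎

**Lemma 2.** *Fix $m$, and let $M=2N+1$ and $\xi\in\frac{2\pi}M\mathbb Z^2\cap\Omega\cap\mathbb R\theta$. There is a linear combination of $N^{O(1)}$ values $(Ax)(\theta,t)$, with coefficients of modulus at most one, that is within $N^{-m}\|x\|_\infty$ of $\hat x(\xi)$ for all $x$.*

**Proof:** Let $\|x\|_\infty\le1$. Extend $g(\sigma)=\hat x(\sigma\theta)$ by zero from $[-b_\theta,b_\theta]$ to $[-2\pi,2\pi]$. Its Fourier coefficients are $\frac12(Ax)(\theta,n/2)$ for $n\in\mathbb Z$. We have $|g|\le N^2$, and $|g'|\le2N^3$ away from $\pm b_\theta$. As $M$ is odd, the point corresponding to $\xi$ is at least $\pi/M$ from $\pm b_\theta$. There the Fejér mean of order $J$ has error $O(N^3\rho+N^2/(J\rho))$ for any $\rho\le\pi/M$. Take $1/\rho$, and then $J$, to be large powers of $N$. ∎

For $L\ge w$, let $h=R_L$, viewed as a function on the cube $[0,1]^{L\times L}$ of *tiles*. Call two probability measures on this cube *matched* if they have the same mean and covariance.

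**Lemma 3.** *There are numbers $\epsilon_L\to0$ with the following properties.*

*(a) For an image made of tiles, $R_N$ is within $\epsilon_L+o(1)$ of the average of $h$ over its complete tiles.*

*(b) $D(r)\le\epsilon_L+\frac12\sup\int h\,d(\nu-\mu)$, where the supremum is over matched pairs. It suffices to take finitely supported pairs.*

**Proof:** Only a fraction $O(w/L)$ of patches cross tile boundaries, which gives (a). Similarly, $R^h_N$ is within $O(w/L)+o(1)$ of $R^r_N$ on $\mathcal K_N$. So $D(r)$ is at most $\epsilon_L$ plus the uniform distance from $h$ to the quadratics on the cube.

By Hahn–Banach, that distance is the supremum of $\int h\,d\gamma$ over signed measures of norm one that annihilate quadratics. Each such measure is $(\nu-\mu)/2$ for a matched pair. Carathéodory's theorem gives finitely supported measures with the same first two moments and the same integrals of $h$. ∎

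In the next two lemmas, $L$ is fixed and $\mu,\nu$ are matched and finitely supported. The images $X$ and $Y$ have independent tiles with laws $\mu$ and $\nu$ respectively. They vanish outside the complete tiles of $[N]^2$.

**Lemma 4.** *If $\mathbb P(X\in\mathcal A_N)\ge e^{-o(N^2)}$, then the expected $\|\cdot\|_N$-distance from $X$ to $\mathcal A_N$ tends to zero. The same holds for $Y$.*

**Proof:** Restrict $\mathcal A_N$ to the support of $X$. Let $\rho$ be the least fraction of the $n\asymp N^2$ tiles that must be changed to enter $\mathcal A_N$. The bounded-differences inequality [16] gives $\mathbb P(\rho=0)\le e^{-2n(\mathbb E\rho)^2}$, so $\mathbb E\rho\to0$. The distance is at most $\sqrt\rho$. ∎

**Lemma 5.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^{[N]^2}$ whose diagonal entries all equal $a$. If $f$ is 1-Lipschitz in the Euclidean norm, then*
$$
|\mathbb Ef(\Pi X)-\mathbb Ef(\Pi Y)|\le3L^4a^{2/3}N.
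$$

**Proof:** Since $\|X-Y\|\le N$, we may assume $0<L^4a^{2/3}\le1$. Let $\tau=a^{1/6}$, let $G$ be standard Gaussian, and put $F(x)=\mathbb Ef(\Pi(x+\tau G))$. Then
$$
|F(x)-f(\Pi x)|\le\tau\sqrt a\,N=a^{2/3}N.
$$

We use a Lindeberg interpolation. Let $Z$ have independent tiles with law $(1-\alpha)\mu+\alpha\nu$. Let $u_b(v)$ equal $v-Z_b$ on tile $b$ and zero elsewhere. Differentiating in $\alpha$ and shifting the Gaussian gives
$$
\frac d{d\alpha}\mathbb EF(Z)=\mathbb E\sum_b\int F(Z+u_b(v))\,d(\nu-\mu)(v)=\mathbb E\big[f(\Pi(Z+\tau G))\,H\big],
$$
where
$$
H=\sum_b\int\exp\Big(\frac{\langle G,\Pi u_b(v)\rangle}\tau-\frac{\|\Pi u_b(v)\|^2}{2\tau^2}\Big)\,d(\nu-\mu)(v).
$$
Given $Z$, we have $\mathbb E_GH=0$ and
$$
\mathbb E_GH^2=\sum_{b,b'}\iint\exp\big(\tau^{-2}\langle\Pi u_b(v),u_{b'}(v')\rangle\big)\,d(\nu-\mu)(v)\,d(\nu-\mu)(v').
$$
The inner product is bounded in modulus by
$$
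c_{bb'}=\sum_{p\in b,\ p'\in b'}|\Pi_{pp'}|\le L^4a\le\tau^2.
$$
The Taylor terms of degree at most two integrate to zero, because the measures are matched. Also $|e^y-1-y-y^2/2|\le|y|^3/4$ for $|y|\le1$. Therefore
$$
\mathbb E_GH^2\le\tau^{-6}\sum_{b,b'}c_{bb'}^3\le\tau^{-6}L^8\sum_{p,p'}|\Pi_{pp'}|^3\le\tau^{-6}L^8a^2N^2=L^8aN^2.
$$
By the Gaussian Poincaré inequality, $f(\Pi(Z+\tau G))$ has conditional variance at most $\tau^2$. Cauchy–Schwarz now bounds the derivative by $L^4a^{2/3}N$. Integrate over $\alpha$ and add the two smoothing errors. ∎

### Proof of Theorem 1

*Sufficiency.* It is enough to treat a monomial of degree $1\le j\le d(\varphi)$ with pixel offsets $o_1,\dots,o_j$. Extend $x$ by zero. On the frequency grid of Lemma 2, for large $N$,
$$
\sum_p\prod_{l=1}^jx_{p+o_l}=M^{-2(j-1)}\sum_{\xi_1+\dots+\xi_j\equiv0}\ \prod_{l=1}^j\hat x(\xi_l)e^{i\xi_l\cdot o_l}.
$$
For $j\le2$, the frequencies of each term lie in a single view. For $j\ge3$, their directions leave a gap of length at least $\pi/j$, so they lie in an arc of length $\pi-\pi/j\le\varphi$. A zero frequency can be read from any view.

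Replace each $\hat x(\xi_l)$ by the estimate of Lemma 2, projected onto the disc of radius $N^2$. Take real parts and divide by $N^2$. For large $m$, this gives a sinogram regularizer of aperture $\varphi$ with error $o(1)$ on $\mathcal K_N$.

*Necessity.* Suppose $E_\varphi(r)=0$ and let $k=d(\varphi)+1$. Then $k\ge3$ and $\varphi<\pi-\pi/k$. Call regular frequencies $\xi_1,\dots,\xi_k$ *spread* if their directions lie in no closed arc of length $\varphi$. This is an open condition.

Let $u_1,\dots,u_k$ be real sinusoids with spread frequencies. Since $\delta$ in (4) is arbitrary, Lemma 1(b) gives
$$
\Delta_{u_1}\cdots\Delta_{u_k}R_N(y)\to0,\tag{5}
$$
uniformly over those $y$ for which all $2^k$ images involved take values in $[0,1]$.

Let $r^\varepsilon(v)=\mathbb Er(v+\varepsilon U)$, where $U$ has independent entries with a common smooth density supported in $[-1,1]$. Fix an $L$-periodic image $y$ with values in $(\varepsilon,1-\varepsilon)$. Averaging (5) over pixel noise shows that it also holds for $r^\varepsilon$ at $y$, with increments $\tau u_i$ for small $\tau$. This mixed difference equals
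$$
\tau^k\,\nabla^kR_N^{r^\varepsilon}(y)[u_1,\dots,u_k]+O(\tau^{k+1}),
$$
uniformly in $N$. Hence the derivative tends to zero. By multilinearity, the same is true with $u_i=e_{\xi_i}$.

Fix $\kappa\in\frac{2\pi}L\mathbb Z^2\cap\Omega$. When $\sum_i\xi_i\equiv\kappa$ modulo $2\pi$, the limit of that derivative is
$$
T_\kappa(\xi)=L^{-2}\sum_{p\in[L]^2}e^{i\kappa\cdot p}\sum_{o_1,\dots,o_k\in[w]^2}\partial_{o_1}\cdots\partial_{o_k}r^\varepsilon\big(y|_{p+[w]^2}\big)\prod_le^{i\xi_l\cdot o_l}.
$$

We claim that a spread tuple with sum $\kappa$ exists. Take unit vectors $\theta_1,\dots,\theta_k$ with equally spaced directions. If $\kappa\ne0$, rotate them so that none is orthogonal to $\kappa$, and set $\xi_i=\frac2k(\kappa\cdot\theta_i)\theta_i$. These vectors sum to $\kappa$ and have lengths in $(0,2\sqrt2\pi/3]$, so they are regular. If $\kappa=0$, use a small multiple of a linear relation among the $\theta_i$ with no zero coefficient. Such a relation exists because $k\ge3$.

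After $\xi_k$ is eliminated, $T_\kappa$ is thus a trigonometric polynomial that vanishes on a nonempty open set. So it vanishes identically. For $\xi_i\in\frac{2\pi}L\mathbb Z^2$, the values $T_\kappa(\xi)$ are the entries, in the Fourier basis, of the $k$-th derivative of the periodic energy
$$
H_L^\varepsilon(y)=L^{-2}\sum_{p\in[L]^2}r^\varepsilon\big(y|_{p+[w]^2}\big).
$$
Hence $H_L^\varepsilon$ is a polynomial of degree less than $k$ on $(\varepsilon,1-\varepsilon)^{L\times L}$. Letting $\varepsilon\to0$ shows the same for $H_L^0$ on the closed cube.

It remains to extract a density, which we do by Möbius inversion. For a function $g$ of finitely many pixels, put
$$
g_S(v)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}g(v1_{S'}),
$$
so that $g=\sum_Sg_S$. For nonempty $S\subset[w]^2$, let $V_S$ be the sum of $r_{S'}$ over all translates $S'\subset[w]^2$ of $S$, each shifted onto $S$. Take $L=2w$. Two subsets of $[w]^2$ that are translates modulo $L$ are then true translates. Therefore $V_S=(L^2H^0_L)_S$, which is a polynomial of degree less than $k$.

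Let $P=r(0)+\sum_SV_S$, with one $S$ from each translation class. Then $R_N^r$ and $R^P_N$ differ on $\mathcal K_N$ only by boundary terms of size $O(1/N)$. ∎

### Proof of Theorem 2

Theorem 1 gives $E_\varphi\le D$, and $E_\varphi$ is nonincreasing in $\varphi$. Fix $\delta>\sup_\varphi E_\varphi(r)$. For each $\varphi$, choose $F_N$ satisfying (4). On images with values in $[0,1]$ we then have $|F_N|\le B:=\delta+\max_{[0,1]^{w\times w}}|r|$. By Lemma 3, it suffices to prove
$$
\Big|\int h\,d(\nu-\mu)\Big|\le2\delta+2\epsilon_L\tag{6}
$$
for every $L$ and every matched pair.

Shrink both measures slightly toward the center of the cube and add the same small uniform noise. They remain matched, and the integrals change arbitrarily little. We may therefore assume that they have bounded densities supported in $[2\eta,1-2\eta]^{L\times L}$ for some $\eta>0$. Let $m$ denote their common mean, and also the periodic image with this tile.

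*Step 1: scoring individual waves.* Let $\mathcal N\subset\mathbb Z^J$ be a finite set of nonzero, pairwise linearly independent vectors. Call
$$
V(t)=m+\sum_{n\in\mathcal N}v_n\cos(n\cdot t),\qquad t\in\mathbb T^J,\quad v_n\in\mathbb R^{L\times L},
$$
*admissible* if it takes values in the tile cube and $\|v_n\|_\infty\le\eta$ for all $n$. Let $y_V$ be the image whose tile at $b\in\mathbb Z^2$ is $V(t+\omega b)$, where $t\in\mathbb T^J$ and $\omega\in\mathbb T^{J\times2}$ are independent and uniform.

For $\|v\|_\infty\le\eta$, define
$$
q(v)=\mathbb EF_N(y_{m+v\cos t_1})-F_N(m),
$$
and set $q=0$ elsewhere. The function $q$ is even and depends on $\varphi$ and $N$.

For each $n$, the pair $(n\cdot t,\omega^\top n)$ is uniform on $\mathbb T\times\mathbb T^2$. These pairs are pairwise independent, since a surjective homomorphism of tori preserves Haar measure. The $n$-th term of $y_V$ contains only the finitely many frequencies $\xi$ with $L\xi\equiv\pm\omega^\top n$. Almost surely these are regular, and different terms have no direction in common. So the hypothesis of Lemma 1(c) holds with probability tending to one as $\varphi\to0$.

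The expression in Lemma 1(c), with base image $m$, is always bounded by $(2+2|\mathcal N|)B$. Dominated convergence gives, for fixed $\mathcal N$,
$$
\lim_{\varphi\to0}\limsup_{N\to\infty}\ \sup_{V\text{ admissible}}\Big|\mathbb EF_N(y_V)-F_N(m)-\sum_nq(v_n)\Big|=0.\tag{7}
$$
Each tile of $y_V$ has the law of $V(t)$. By (4) and Lemma 3(a), for any $\tau>0$, all admissible $V$ with this $\mathcal N$ satisfy
$$
\Big|\mathbb E_th(V(t))-F_N(m)-\sum_nq(v_n)\Big|\le\delta+\epsilon_L+\tau\tag{8}
$$
once $\varphi$ is small and then $N$ is large.

*Step 2: a quadratic bound on the scores.* Define the multivariate Rudin–Shapiro polynomials by $f_0=g_0=1$ and
$$
f_{j+1}=f_j+e^{it_{j+1}}g_j,\qquad g_{j+1}=f_j-e^{it_{j+1}}g_j.
$$
Then $f_j$ has coefficients $\pm1$ on $\{0,1\}^j$, and $|f_j|^2+|g_j|^2=2^{j+1}$. Thus $m+v\operatorname{Re}(e^{it_0}f_j)$ is admissible when $2^{j+1}\|v\|_\infty^2\le\eta^2$. For such $v$, (7) gives $2^j|q(v)|\le2B+1$.

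Given $J_0$, use the largest permitted $j\le J_0$. If there is none, use $|q|\le2B$. For small $\varphi$ and then large $N$, this yields
$$
|q(v)|\le C_0\big(\|v\|^2+2^{-J_0}\big)\quad\text{for all }v,\qquad C_0=4(2B+1)/\eta^2.\tag{9}
$$

*Step 3: almost binary functions without harmonics.* Let
$$
\beta_0=0,\qquad\beta_{j+1}=\beta_j+\tfrac12(1-\beta_j^2)\cos t_{j+1}.
$$
Each $\beta_j$ is an even trigonometric polynomial with mean zero and $|\beta_j|\le1$. Moreover,
$$
\mathbb E\beta_{j+1}^2-\mathbb E\beta_j^2=\tfrac18\,\mathbb E(1-\beta_j^2)^2.
$$
These increments are summable, so $\mathbb E\beta_j^2\to1$. Hence $\beta_j$ converges in law to a fair sign. The last nonzero coordinate of every frequency of $\beta_j$ is $\pm1$.

For an integer $d$ and nonempty $S\subset[d]$, put $\beta_S=\prod_{i\in S}\beta_j(t^i)$, where $t^1,\dots,t^d$ are disjoint groups of variables. Write
$$
\beta_S=\sum_{n\in\mathcal N_S}a_n\cos(n\cdot t),\qquad\sum_{n\in\mathcal N_S}a_n^2\le2,
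$$
choosing each $n$ to have last nonzero coordinate $+1$. The sets $\mathcal N_S$ are disjoint, because $n\in\mathcal N_S$ is nonzero in exactly the groups indexed by $S$. Their union $\mathcal N$ is therefore pairwise linearly independent.

*Step 4: realizing the tile distribution.* Let $M=2^d$. Draw independent tiles $U_\sigma\sim\mu$ for $\sigma\in\{\pm1\}^d$, and set $\hat U_S=M^{-1}\sum_\sigma U_\sigma\prod_{i\in S}\sigma_i$. Define
$$
V=m+\sum_{S\ne\emptyset}\hat U_S\beta_S=(m-\hat U_\emptyset)+\sum_\sigma U_\sigma\prod_{i=1}^d\frac{1+\sigma_i\beta_j(t^i)}2.
$$
The last sum is a convex combination of the $U_\sigma$. So $V$ is admissible on the event $\mathcal G$ that $\hat U_\emptyset-m$ and all $\hat U_S$ with $S\neq\emptyset$ have sup norm at most $\eta/2$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2L^2Me^{-M\eta^2/2}$.

For each $d$, choose the remaining parameters in the following order.

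1. Take $j$ so large that, on $\mathcal G$, $\mathbb E_th(V)$ is within $1/M$ of $M^{-1}\sum_\sigma h(U_\sigma+m-\hat U_\emptyset)$. By uniform continuity, one $j$ works for all values of the tiles.
2. Take $J_0$ with $|\mathcal N|2^{-J_0}\le1/M$.
3. Take $\varphi$, and then $N$, so that (9) holds and (8) holds with $\tau=1/M$.

Parseval's identity gives $\sum_S\|\hat U_S\|^2\le L^2$. By (9), $\sum_n|q(v_n)|\le C_0(2L^2+1)$, even outside $\mathcal G$. Averaging (8) over $\mathcal G$ now gives, as $d\to\infty$,
$$
\Big|\int h\,d\mu-F_N(m)-\sum_{S\ne\emptyset}\sum_{n\in\mathcal N_S}\mathbb Eq(a_n\hat U_S)\Big|\le\delta+\epsilon_L+o(1).\tag{10}
$$
The same holds for $\nu$, with the same $q$ and the same $a_n$.

*Step 5: comparing the scores.* For every $S\ne\emptyset$, the vector $\sqrt M\hat U_S$ has the law $\gamma_\mu$ of $M^{-1/2}\sum_{i\le M/2}(U_i-U_i')$, where all tiles are independent with law $\mu$. Define $\gamma_\nu$ in the same way.

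Normalized sums of centered i.i.d. vectors with bounded density and finite covariance converge to their Gaussian limit in total variation. This follows from the local limit theorem [17, §19] and Scheffé's lemma. The two limits agree because $\mu$ and $\nu$ are matched. The fourth moments are bounded, so $\int\|v\|^2\,d|\gamma_\mu-\gamma_\nu|\to0$.

By (9), the double sums in (10) for $\mu$ and $\nu$ differ by at most
$$
C_0\sum_{S\neq\emptyset}\sum_{n\in\mathcal N_S}\frac{a_n^2}M\int\|v\|^2\,d|\gamma_\mu-\gamma_\nu|+2C_0|\mathcal N|2^{-J_0}=o(1).
$$
This proves (6). Lemma 3 gives $D(r)\le\delta+2\epsilon_L$. Let $L\to\infty$ and then $\delta\downarrow\sup_\varphi E_\varphi(r)$. ∎

### Proof of Theorem 3

Suppose that $|R_N-S_N|\le\delta$ on $\mathcal K^\eta_N$ along a subsequence, to which we restrict. Since $r$ is Lipschitz, $R_N$ is $\Lambda$-Lipschitz for $\|\cdot\|_N$, with $\Lambda$ independent of $N$. Fix $L$ and a finitely supported matched pair. Take $X,Y$ as in Lemmas 4 and 5, and let $\bar x=\mathbb EX=\mathbb EY$.

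*Step 1: angular sectors.* Fix $0<\tau\le\eta/3$ and $K\ge3$ with $11L^4K^{-1/6}\le\tau$. Choose disjoint closed arcs $I_1,\dots,I_K$ of equal length, and a number $\rho>0$. Let $\Pi_j$ project onto the discrete Fourier modes of $[N]^2$ with direction in $I_j$ and $\rho\le\|\xi\|_\infty\le\pi-\rho$. Let $\Pi_0=I-\sum_j\Pi_j$.

These projections have constant diagonals $a_j$. Comparing areas gives $a_j\le2/K$ for $j\ge1$ and large $N$. Take $\rho$ and the gaps between the arcs so small that $L^2a_0\le\tau^2/4$ for large $N$. Choose $\chi$ with $\|1-\chi_N\|_N\le\tau$ for large $N$.

Call a value $x$ of $X$ *typical* if
$$
\|\Pi_0(x-\bar x)\|_N\le\tau\quad\text{and}\quad\Big|R_N(x)-\int h\,d\mu\Big|\le\epsilon_L+\tau.
$$
Define typical values of $Y$ likewise, using $\nu$. Both covariance operators are at most $L^2I$. By Markov's inequality, Lemma 3(a) and the law of large numbers, each image is typical with probability at least $1/2$ for large $N$.

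We splice $K$ images in $\mathcal K_N$ by setting
$$
T(x^1,\dots,x^K)=\chi_N\Big(\bar x+\sum_{j=1}^K\Pi_j(x^j-\bar x)\Big).
$$
For any typical $y$, orthogonality gives
$$
\|T(x^1,\dots,x^K)-y\|_N\le2\tau+\Big(\sum_j\|\Pi_j(x^j-y)\|_N^2\Big)^{1/2}.\tag{11}
$$

*Step 2: cutting the sinogram.* Place a closed arc of length $\varphi_N$ at the center of each gap. Let $\mathcal C$ be the set of rays with directions in these arcs, so that $|\mathcal C|=o(N^2/\log N)$. The other rays form $K$ groups, where the directions of group $j$ lie in the open arc containing $I_j$. No window meets two groups.

The image $\Pi_j(x^j-\bar x)$ is a sum of at most $N^2$ modes with bounded coefficients. By Lemma 1(a), $A(\chi_N\Pi_j(x^j-\bar x))$ is negligible outside group $j$. Up to a negligible error, $AT$ is therefore fixed on $\mathcal C$, and on group $j$ it depends only on $x^j$.

Fix $\zeta=z|_{\mathcal C}$. Let $\Psi^0(\zeta)$ be the value of $\Psi_N$ when both arguments are set to zero on all groups. Then $\Psi_N-\Psi^0$ is the sum of the $K$ increments obtained by restoring one group alone. Each increment is polynomially bounded and polynomially Lipschitz. Minimizing each over its own part of $z$ gives
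$$
S_N(T(x^1,\dots,x^K))=\min_\zeta\Big\{\Psi^0(\zeta)+\sum_jS^j(\zeta,x^j)\Big\}+o(1),\qquad|S^j|\le N^{O(1)},\tag{12}
$$
uniformly in the images. At a further cost of $o(1)$, restrict $\zeta$ to a grid of polynomially small mesh. This grid has $N^{O(|\mathcal C|)}=e^{o(N^2)}$ points.

*Step 3: a large set of interchangeable images.* Label each typical value $x$ of $X$ by a minimizing grid point $\zeta$ for $T(x,\dots,x)$, together with the $K$ integers $\lfloor NS^j(\zeta,x)\rfloor$. There are $e^{o(N^2)}$ labels. Hence some label class $\mathcal A$ has $\mathbb P(X\in\mathcal A)\ge e^{-o(N^2)}$. Using its common $\zeta$ in (12) gives
$$
S_N(T(x^1,\dots,x^K))\le S_N(T(x,\dots,x))+o(1)\quad\text{for all }x,x^1,\dots,x^K\in\mathcal A.\tag{13}
$$

*Step 4: assembling the other texture.* Let $f_j(v)=\min_{x\in\mathcal A}\|v-\Pi_jx\|_N$. Lemma 4 gives $\mathbb Ef_j(\Pi_jX)\to0$. Lemma 5, applied to $Nf_j$, then gives $\mathbb Ef_j(\Pi_jY)\le5L^4K^{-2/3}$ for large $N$. So $f_j(\Pi_jY)\le10L^4K^{-2/3}$ with probability at least $1/2$. Applying Lemma 4 to this event shows that $f_j(\Pi_jY)\le11L^4K^{-2/3}$ with probability tending to one.

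There are therefore a typical value $y$ of $Y$ and images $x^1,\dots,x^K\in\mathcal A$ with
$$
\Big(\sum_j\|\Pi_j(x^j-y)\|_N^2\Big)^{1/2}\le11L^4K^{-1/6}\le\tau.
$$
Take any $x\in\mathcal A$. By (11), the two spliced images in (13) are within $3\tau$ of $y$ and within $2\tau$ of $x$ respectively. Both lie in $\mathcal K_N^\eta$, so
$$
R_N(y)-R_N(x)\le2\delta+5\Lambda\tau+o(1).
$$
Since $x$ and $y$ are typical and $\tau$ is arbitrary, $\int h\,d(\nu-\mu)\le2\delta+2\epsilon_L$. Lemma 3(b), with $L\to\infty$, gives $D(r)\le\delta$. ∎

### Proof of Theorem 4

By Lemma 2 and discrete Fourier inversion, some set of $N^{O(1)}$ rays satisfies $\|x\|\le N^{O(1)}\|Ax\|$. Choose $N^2$ of these rays whose matrix $A_0$ has the largest absolute determinant. By Cramer's rule, every other row is a combination of the rows of $A_0$ with coefficients in $[-1,1]$. Hence, for some $1\le\kappa\le N^{O(1)}$,
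$$
|R_N(x)-R_N(x')|\le\kappa\|A_0(x-x')\|.
$$

Take $J=\lceil\pi/\varphi_N\rceil$ equally spaced directions. In each, add $N^2$ rays with offsets at least $t_N$, to be chosen below. The spacing of these directions lies in $(\varphi_N/2,\varphi_N]$, so an arc of length $\varphi_N$ contains at most $3N^2$ rays in total.

Write $z=(z^0,\varepsilon x^1,\dots,\varepsilon x^J)$, where $z^0$ corresponds to $A_0$ and each $x^j$ is regarded as an image. For a ray $i$ of $A_0$, let $j(i)$ index the nearest of the $J$ directions. Define
$$
Q_N(z)=R_N(x^1)+2N^2\kappa\,\Delta,\qquad\Delta=\sum_{j<J}\|x^{j+1}-x^j\|_1+\sum_i\big|z^0_i-(A_0x^{j(i)})_i\big|.
$$
This function has aperture $\varphi_N$, and it is convex when $r$ is. Let $c_N=N\kappa^2$.

The entries of $A$ are at most $\sqrt2$ in modulus, so $\|z^0-A_0x^1\|\le2N^2\Delta$. With $\rho=\|A_0x-z^0\|$, the objective in (3) is thus at least
$$
\tfrac{c_N}2\rho^2+R_N(x)-\kappa\rho\ \ge\ R_N(x)-\tfrac1{2N}.
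$$

For the reverse bound, take $z^0=A_0x$ and $x^j=x$ for all $j$, so that $Q_N(z)=R_N(x)$. By (2), $Ax$ is $O(N^2/t_N)$ on the added rays, uniformly on $\mathcal K_N^1$, once $t_N\ge4N$. Taking $t_N$ and $1/\varepsilon$ to be sufficiently large powers of $N$ makes the coupling term $o(1)$. With these choices, $Q_N$ is polynomially Lipschitz. ∎
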